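# Regularization subproblems of fixed accuracy: lower bounds and accelerated schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-th regularization schemes of Baes minimize a convex function with an $M$-Lipschitz $m$-th differential by solving regularized Taylor subproblems. We ask how accurately these subproblems have to be solved. We consider deterministic methods, the Euclidean norm, $m\ge2$, and guarantees that depend neither on the dimension nor on the size of the Hessian. A subproblem has a regularization coefficient of at least $M$, may contain a proximal term centered at a feasible point, and is solved up to an error $\delta$ in value.

On a ball of radius $R$, for $\delta\le MR^{m+1}$, the best possible error after $N$ subproblems is of order
$$MR^{m+1}N^{-(3m+1)/2}+R\,(M\delta^m)^{1/(m+1)},$$
whatever fixed number of exact gradients is allowed in addition. Thus an accuracy of order $\epsilon^{(m+1)/m}$ is necessary for reaching an error $\epsilon$ at all, and sufficient for reaching it at the optimal rate. Without constraints, and for $m=2,3$, the second term gives way to one that decreases as $N^{-2}$, up to logarithms, even when gradients are counted. For $m\ge8$ this is impossible.

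## 1 Introduction

Baes [Bae09] extended accelerated cubic regularization to every order $m$, obtained the rate $\mathcal O(k^{-(m+1)})$, and studied the effect of solving the subproblems coarsely. For bounded feasible sets, he announces that an accuracy $\mathcal O(\epsilon^{1.5})$ is enough. For first-order schemes, his Section 5.1 asks for a residual in value of order $\alpha_k\epsilon$, where $\alpha_k=\Theta(1/k)$. For higher orders it asks instead that the gradient of the subproblem's objective be small. He gives no necessary condition.

With exact subproblems, the optimal complexity is now known to be of order $\epsilon^{-2/(3m+1)}$ [MS13, ASS19, KG22, CHJ+22, Dor26]. Inexact versions usually measure the error by the gradient of the subproblem, as in [GN21, AKG+24]. A residual in value is a much weaker requirement. Since the Hessian can be arbitrarily large, it gives no control on the gradient at the returned point.

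For residuals in value, Nesterov [Nes22] showed that an accuracy $\epsilon^{(m+1)/m}$ suffices for the non-accelerated method, which takes $\mathcal O(\epsilon^{-1/m})$ steps. Doikov and Nesterov [DN20] accelerated it to $\tilde{\mathcal O}(\epsilon^{-1/(m+1)})$ steps, at the price of a much higher accuracy. They asked whether inexact steps can give the optimal complexity without logarithmic factors. We know of no earlier lower bound, valid for all methods, in terms of this accuracy.

This paper determines the accuracy required, for deterministic methods that use the subproblems (2) below. Write $r:=(\delta/M)^{1/(m+1)}$.

First, we show that on a ball no such method guarantees an error below $cMr^mR$, however many subproblems and exact gradients it is granted (Theorem 3.1). For cubic regularization, the exponent $1.5$ of Baes, read as a residual in value, therefore cannot be lowered.

Second, we reach this error level at the optimal rate, on every closed convex set, when $M$ and $R$ are known (Theorem 4.1). Optimal acceleration thus needs no more accuracy than the basic method. This answers the question of [DN20] for minimization over a convex set.

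Third, we treat unconstrained problems, where the proximal center may be placed arbitrarily far away. For every $m$, the error is at least $cMr^{m-1}R^2/N^2$ (Theorem 3.2). Hence the optimal rate requires $\delta=\mathcal O(\epsilon/N)$, which is the rule $\alpha_k\epsilon$ of Baes. For $m=2,3$ we match this bound up to one logarithmic factor in the number of calls (Theorem 5.1). The complexity has the form found in [CLL+26] for a Hessian error of size $Mr^{m-1}$. For $m\ge8$ the same upper bound is false (Theorem 5.2).

Section 2 describes the model and Section 3 proves the main lower bounds. Section 4 constructs the matching scheme, and Section 5 deals with unconstrained problems. Two auxiliary arguments are in the Appendix.

## 2 Foundation: subproblems and methods

Fix $m\ge2$ and put $p:=m+1$. Norms are Euclidean. The positive constants $c$, $C$ and those in $\mathcal O(\cdot)$ depend only on $m$.

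Let $Q\subseteq\mathbb R^n$ be closed and convex, with nonempty interior. The function $f$ is convex on $Q$, and $f^{(m)}$ is $M$-Lipschitz on $Q$. We are given $\bar x\in Q$ such that the closed ball $B(\bar x,R)$ contains a minimizer of $f$ on $Q$. The *error* of $x\in Q$ is $f(x)-f^*$. The Taylor polynomial $T_z$ of degree $m$ satisfies
$$\|f^{(i)}(y)-T_z^{(i)}(y)\|\le\frac{M}{(p-i)!}\|y-z\|^{p-i}\qquad(y,z\in Q,\ i=0,1,2).\tag{1}$$

Fix $0<\delta\le MR^p$. A method learns about $f$ through two kinds of calls.

⋄ An *evaluation* at $x\in Q$ returns $f(x)$ and $f'(x)$ exactly.

⋄ A *resolution* takes a center $z\in Q$, a point $w\in Q$, and numbers $H\ge M$ and $\mu\ge0$. It returns an arbitrary *$\delta$-minimizer* of
$$h(y):=T_z(y)+\frac H{p!}\|y-z\|^p+\frac\mu2\|y-w\|^2,\tag{2}$$
that is, a point $y\in Q$ with $h(y)\le\min_Qh+\delta$.

For $\mu=0$ this is the subproblem of [Bae09, Section 4.2], with the same range of $H$.

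An *$(N,G)$-method* is a deterministic algorithm that makes at most $N$ resolutions and $G$ evaluations, and outputs a point of $Q$. The budgets $N\ge1$ and $G\ge0$ do not depend on $f$ or $n$. The method knows $Q,\bar x,M,R,\delta$. Computations that do not involve $f$, such as projections, are exact and free. A guarantee must hold for all valid answers to the resolutions.

Rescaling $f$ and $x$ preserves the model. We take $M=1$ in all proofs, and also $R=1$ and $\bar x=0$ in the lower bounds.

The next lemma is the resisting oracle argument of [NY83], adapted to resolutions. It is proved in the Appendix.

**Lemma 2.1** *Let $Q$ be $B(0,1)$ or $\mathbb R^n$, and put $V_j:=\{x:x_{j+1}=\dots=x_J=0\}$. Suppose that $G+Ns<J$, that $n\ge J+3(N+G)+1$, and that:*

*(a) $f'(x)\in V_{j+1}$ whenever $x\in V_j$ and $j<J$;*

*(b) if $z,w\in Q\cap V_j$ and $j+s<J$, then (2) has a $\delta$-minimizer in $V_{j+s}$.*

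*Then for every $(N,G)$-method there are an orthogonal map $U$ and valid answers for $f\circ U$ such that the output $x$ satisfies $(Ux)_J=0$.*

## 3 Lower bounds

### 3.1 An error level that cannot be passed on a ball

A slope of size $Mr^m$ changes the optimal value of (2) by about $\delta$, so a resolution may ignore it. The difficulty is to hide this slope from exact gradients as well, and from resolutions with large $H$ or $\mu$, whose answers are very precise in norm. We place it at the end of a chain with rapidly growing scales.

**Theorem 3.1** *Let $Q=B(0,R)$. For all $N$ and $G$ and all sufficiently large $n$, every $(N,G)$-method has, on some convex quadratic function, a worst-case error of at least*
$$\frac R4\left(\frac{M\delta^m}{m!}\right)^{1/(m+1)}.$$

**Proof**
Put $J:=N+G+1$ and $\eta:=(\delta^m/m!)^{1/p}$. Choose $\Lambda$ so that
$$\frac{J\eta^2}{2\Lambda}=\min\left\{\frac\delta p,\frac\eta4\right\}.\tag{3}$$
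Define $a_J:=1$ and $a_j:=\eta a_{j+1}^2/(2\Lambda)$ for $0\le j<J$. Since $\Lambda\ge\eta$, we have $a_j\le a_{j+1}/2$. With $t_j:=x_j/a_j$, let
$$f(x):=\frac\Lambda2\sum_{j=1}^{J-1}(t_j-t_{j+1})^2-\eta t_1 .$$
The point $\frac12(a_1,\dots,a_J,0,\dots,0)$ is feasible, so $f^*\le-\eta/2$. If $x_J=0$, then
$$f(x)\ge\frac{\Lambda t_1^2}{2J}-\eta t_1\ge-\frac\eta4.$$
Condition (a) of Lemma 2.1 is clear. It remains to check (b) with $s=1$.

Let $z,w\in Q\cap V_k$, with $l:=k+1<J$. Here $T_z=f$. Let $y$ minimize $h$ on $Q\cap V_l$, and write $t_j=y_j/a_j$. Put
$$\omega_0:=\frac H{m!}\|y-z\|^{m-1},\qquad\omega:=\omega_0+\mu .$$
For some multiplier $\nu\ge0$ of the ball constraint,
$$\frac{\partial f}{\partial t_j}(y)+(\omega+\nu)a_j^2t_j=a_j(\omega_0z_j+\mu w_j),\qquad1\le j\le l.$$
Multiply by $\operatorname{sgn}t_j$ and add. For $j<l$, the contribution $\Lambda(t_j-t_{j+1})(\operatorname{sgn}t_j-\operatorname{sgn}t_{j+1})$ is nonnegative. Since $t_{l+1}=0$ and $|z_j|,|w_j|\le1$, we obtain
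$$(\Lambda+\omega a_l^2)|t_l|\le\eta+\omega\sum_{j=1}^ka_j\le\eta+2\omega a_k=\frac\eta\Lambda(\Lambda+\omega a_l^2).\tag{4}$$
Hence $\Lambda|t_l|\le\eta$, whatever $H$ and $\mu$ are.

Now take any $x\in Q$, put $\tau_j:=x_j/a_j$, and let $\tilde x\in Q$ be the projection of $x$ on $V_l$. Expanding $f$ at $y$ and dropping some squares gives
$$f(x)\ge f(y)+\langle f'(y),\tilde x-y\rangle-\Lambda t_l\tau_{l+1}+\frac\Lambda2\sum_{j=l+1}^{J-1}(\tau_j-\tau_{j+1})^2 .$$
As $z,w\in V_l$, $H\ge1$ and $x_J=\tau_J$, the convex function $\chi:=h-f$ satisfies
$$\chi(x)\ge\chi(\tilde x)+\frac{|\tau_J|^p}{p!}\ge\chi(y)+\langle\chi'(y),\tilde x-y\rangle+\frac{|\tau_J|^p}{p!}.$$
We add these inequalities, and use $\langle h'(y),\tilde x-y\rangle\ge0$ and $|\tau_{l+1}|\le|\tau_J|+\sum_{j=l+1}^{J-1}|\tau_j-\tau_{j+1}|$. This yields
$$h(y)-h(x)\le\frac{J\eta^2}{2\Lambda}+\max_{\tau\ge0}\left\{\eta\tau-\frac{\tau^p}{p!}\right\}\le\frac\delta p+\frac{m\delta}p=\delta .$$
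Thus $y$ is a $\delta$-minimizer on the whole of $Q$. ■

**Remark 3.1** The Hessian of this example is doubly exponential in $N+G$. This is needed only because $H$ and $\mu$ are unrestricted. If $H,\mu\le B$, as in the schemes of Baes, then $\omega\le2B$. Halve $\eta$ and take $a_1=\dots=a_{J-1}=\eta/(2BJ)$, keeping $\Lambda$. The first inequality in (4) gives $\Lambda|t_l|\le2\eta$, and the proof goes through with half the error. The Hessian is then polynomial in $N+G$, $B$ and $1/\delta$.

### 3.2 The number of resolutions

The first term below is the bound of [ASS19], which we extend to an arbitrary budget of evaluations. We do so by inserting long and almost rigid blocks into their chain. Chains that resist proximal calls appear in [WS16].

**Theorem 3.2** *Let $Q$ be $B(0,R)$ or $\mathbb R^n$. For all $N$ and $G$ and all sufficiently large $n$, every $(N,G)$-method has a worst-case error of at least*
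$$c\left(\frac{MR^{m+1}}{N^{(3m+1)/2}}+\frac{Mr^{m-1}R^2}{N^2}\right).$$

**Proof**
Put $b:=G+2$, $K:=2N+1$ and $J:=Kb$. Split $\{1,\dots,J\}$ into $K$ consecutive blocks of length $b$. Let $a_j:=1$ at both ends of each block and $a_j:=b^{-1/2}$ elsewhere. Put $t_j:=x_j/a_j$ and $t_0:=(3K)^{-1/2}$. For an even convex function $\varphi$ with $\varphi(0)=0$, define
$$F(x):=\sum_{i=0}^{K-1}\varphi(t_{ib}-t_{ib+1}),\qquad f(x):=F(x)+\frac\Lambda2\sum_{0<j<J,\ b\nmid j}(t_j-t_{j+1})^2 .$$
The minimum $f^*=0$ is attained at $t_1=\dots=t_J=t_0$, at a point of norm at most $1$.

If $x_J=0$, the differences $t_j-t_{j+1}$ add up to $t_0$, and one of the two sums carries at least half of this total. By Jensen's inequality, for $\Lambda$ large enough,
$$f(x)\ge K\varphi\left(\frac{t_0}{2K}\right).\tag{5}$$

We apply Lemma 2.1 with $s=2b$ and two choices of $\varphi$, one for each term of the bound. Condition (a) is clear. For (b), let $z,w\in Q\cap V_j$, and let $l$ be the least multiple of $b$ that exceeds $j$. Note that the linear forms appearing in $F$ are mutually orthogonal and have norm at most $\sqrt2$.

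*First choice:* $\varphi(t):=2^{-p/2}|t|^p/p!$. Then $f^{(m)}$ is $1$-Lipschitz. The terms of $F$ with $ib\ge l$ have a zero Taylor polynomial at $z$. Projecting on $V_l$ therefore does not increase $h$, and $V_l$ contains an exact minimizer. The right-hand side of (5) equals $cK^{-(3m+1)/2}$.

*Second choice:* $\varphi(t):=\beta t^2/4$, where $\beta:=\varrho^{m-1}/(2\,m!)$ and $\varrho^p:=m!\,\delta/4$. Now $T_z=f$, and $F'$ is $\beta$-Lipschitz. Put $\chi:=h-F$, $y_0:=z$, and
$$y_{i+1}:=\arg\min_{y\in Q}\{\langle F'(y_i),y\rangle+\chi(y)\}.$$
Projecting on $V_l$ or $V_{l+b}$ does not increase $\chi$. Hence $y_1\in V_l$ and $y_2\in V_{l+b}\subseteq V_{j+s}$. We claim that $y_2$ is a $\delta$-minimizer.

Let $y^*$ minimize $h$ on $Q$. Put $e_i:=\|y_i-y^*\|$ and $\rho_i:=\max\{\|y_i-z\|,\|y^*-z\|\}$. We use the inequality
$$\langle\|u\|^{m-1}u-\|v\|^{m-1}v,\,u-v\rangle\ge\tfrac12(\|u\|^{m-1}+\|v\|^{m-1})\|u-v\|^2,$$
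whose two sides differ by $\frac12(\|u\|^{m-1}-\|v\|^{m-1})(\|u\|^2-\|v\|^2)\ge0$. Adding the optimality conditions of $y_{i+1}$ and $y^*$ then gives
$$\rho_{i+1}^{m-1}e_{i+1}\le\varrho^{m-1}e_i.$$
If $\rho_{i+1}\le\varrho$, then $e_{i+1}\le2\varrho$. Otherwise $e_{i+1}\le(\varrho/\rho_{i+1})e_i$. Since $e_0\le\rho_1$, we get $e_1\le2\varrho$, and then $e_2\le2\varrho$. By convexity and the optimality of $y_2$,
$$h(y_2)-h(y^*)\le\langle F'(y_2)-F'(y_1),y_2-y^*\rangle\le8\beta\varrho^2=\delta .$$
The right-hand side of (5) equals $\beta/(48K^2)$, which gives the second term. ■

## 4 Acceleration at the lowest possible accuracy

In this section $Q$ is arbitrary, and we make no evaluations. We first construct a scheme that has the optimal rate but needs a high accuracy. We then run it only on strongly convex proximal problems, where its expensive phases take place far above the level $\delta$.

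### 4.1 Approximate proximal steps

Call $\Phi$ *admissible* if $\Phi=f+\frac\mu2\|\cdot-w\|^2+\text{const}$, with $\mu\ge0$ and $w\in Q$. By convexity of $Q$, adding another such quadratic term preserves admissibility.

By (1), a resolution for $\Phi$ with center $z$ and $H=1$ returns a point $y$ with
$$\Phi(y)\le\Phi(x)+\tfrac13\|x-z\|^p+\delta\qquad\text{for all }x\in Q.\tag{6}$$

We say that an exponent $\gamma>0$ is *attainable* if there are constants $c,C$ and a procedure with the following properties. Its input is an admissible $\Phi$, a point $\bar x\in Q$, and numbers $0<\sigma\le R$ with $\delta\le c\sigma^p$. It returns $x\in Q$ with
$$\Phi(x)\le\min_{Q\cap B(\bar x,R)}\Phi+\sigma^{m-1}R^2 .\tag{7}$$
If moreover $B(\bar x,R)$ contains a minimizer of $\Phi$ on $Q$, it makes at most $C(R/\sigma)^\gamma$ resolutions.

**Lemma 4.1** *The exponent $1$ is attainable.*

**Proof**
We use the averaging scheme of [DN20]. Let $x^*$ attain the minimum in (7). Put $x_0:=\bar x$ and $\alpha_i:=p/(i+p)$. Obtain $x_{i+1}$ from (6) with center $(1-\alpha_i)x_i+\alpha_i\bar x$.

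Testing (6) at $(1-\alpha_i)x_i+\alpha_ix^*$ shows that $e_i:=\Phi(x_i)-\Phi(x^*)$ satisfies
$$e_{i+1}\le(1-\alpha_i)e_i+\tfrac13\alpha_i^pR^p+\delta.$$
Multiplying by $(i+1)\cdots(i+p)$ and summing gives $e_k\le p^pR^p/(3k^m)+k\delta$. For $k=\lceil p^2R/\sigma\rceil$ and $\delta\le\sigma^p/(3p^2)$, this is at most $\sigma^mR\le\sigma^{m-1}R^2$. ■

**Lemma 4.2** *Let $\gamma$ be attainable. Let $\Phi$ be admissible, $z\in Q$, $\sigma>0$ and $\lambda:=\sigma^{m-1}$. Denote by $y^*$ the minimizer on $Q$ of $\Psi:=\Phi+\frac\lambda2\|\cdot-z\|^2$. If $\delta\le c\sigma^p$, we can compute a $(\sigma^p/100)$-minimizer of $\Psi$ with*
$$\mathcal O\big((1+\|y^*-z\|/\sigma)^\gamma\big)$$
*resolutions, without knowing $\|y^*-z\|$. Every such point lies within $\sigma/7$ of $y^*$.*

**Proof**
For $t\ge\sigma$, let $X(u,t)$ be the output of the procedure for $\Psi$ on $B(u,t)$, with $\sigma$ replaced by $100^{-1/(m-1)}\sigma$. The last term of (7) is then $\lambda t^2/100$. If $y^*\in B(u,t)$, the run costs at most $C(t/\sigma)^\gamma$, and strong convexity gives $\|X(u,t)-y^*\|\le t/7$.

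Try $t=\sigma,2\sigma,4\sigma,\dots$, and abort each run that exceeds this cost. Accept the first $t$ for which the run ends with $\|X(z,t)-z\|\le t/2$. Every $t\ge3\|y^*-z\|$ passes this test.

For the accepted $t$, the point $X(z,t)$ lies in $Q\cap B(z,t)$, hence within $t/7$ of the minimizer of $\Psi$ on that set. This minimizer is interior to the ball, so it equals $y^*$.

Starting from $x:=X(z,t)$, replace $(x,t)$ by $(X(x,t/2),t/2)$ until $t=\sigma$. Each of these balls contains $y^*$. The costs of both phases are geometric series. ■

### 4.2 Halving the residual

The following scheme is a variant of that of [MS13]. We bound the total work of its inner loops by the decrease of a potential, as in [KG22], and use constant weights within a phase, as in [Dor26].

**Algorithm 4.1**
**Assumptions:** *$\Phi$ is admissible; $x^*$ minimizes $\Phi$ on $X:=Q\cap B(\bar x,R)$; $x_0\in Q$ and $\Phi(x_0)-\Phi(x^*)\le\Delta$; $K\ge1$.*
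Set $\lambda:=K^2\Delta/R^2$ and $v_0:=\bar x$.
**For** $0\le k<\lceil3K\rceil$,

- Set $\alpha_k:=1/(K+k+1)$ and $z_k:=(1-\alpha_k)x_k+\alpha_kv_k$.
- Find $\mu\ge0$, $w\in Q$, and a $\zeta$-minimizer $x_{k+1}$ of $\Phi+\frac\lambda2\|\cdot-z_k\|^2+\frac\mu2\|\cdot-w\|^2$ such that
$$(\lambda+\mu)\zeta\le10^{-4}\frac{\Delta^2}{R^2},\qquad\mu\|x_{k+1}-w\|\le\frac{\sqrt K\,\Delta}{8R}.\tag{8}$$
- Set $g_k:=\lambda(z_k-x_{k+1})+\mu(w-x_{k+1})$.
- Let $v_{k+1}$ be the projection of $v_k-(K/\lambda)g_k$ on $X$.

**End** ■

**Lemma 4.3** *The last iterate $x$ of Algorithm 4.1 satisfies $\Phi(x)-\Phi(x^*)\le\Delta/2$. If $x^*$ minimizes $\Phi$ on $Q$, then the numbers $d_k:=\|x_{k+1}-z_k\|$ satisfy $\sum_kd_k^2\le8R^2/K^2$.*

**Proof**
Only convexity is used, so we may scale to $R=\Delta=1$ and $\lambda=K^2$. Put $A_k:=1+k/K\le5$ and
$$E_k:=A_k(\Phi(x_k)-\Phi(x^*))+\tfrac12\|v_k-x^*\|^2.$$

Apply Lemma 7.1 at the point $(1-\alpha_k)x_k+\alpha_kx^*$, which lies within $d_k+2\alpha_k$ of $x_{k+1}$. With $\xi:=\sqrt{2(\lambda+\mu)\zeta}\le1/70$, convexity gives
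$$\begin{aligned}&A_{k+1}(\Phi(x_{k+1})-\Phi(x^*))-A_k(\Phi(x_k)-\Phi(x^*))\\&\qquad\le A_{k+1}\big(\langle g_k,x_{k+1}-z_k\rangle+\xi d_k+\zeta\big)+\frac{\langle g_k,v_k-x^*\rangle+2\xi}K .\end{aligned}$$
The update of $v_k$ gives
$$\tfrac12\|v_{k+1}-x^*\|^2-\tfrac12\|v_k-x^*\|^2\le-\frac{\langle g_k,v_k-x^*\rangle}K+A_{k+1}\frac{\|g_k\|^2}{2\lambda}.$$
By (8),
$$\langle g_k,x_{k+1}-z_k\rangle+\frac{\|g_k\|^2}{2\lambda}=\frac{\mu^2\|x_{k+1}-w\|^2}{2\lambda}-\frac\lambda2d_k^2\le\frac1{128K}-\frac\lambda2d_k^2 .$$
Also $\xi d_k+\zeta\le\frac\lambda4d_k^2+3\cdot10^{-4}/\lambda$. Altogether,
$$E_{k+1}-E_k\le\frac1{10K}-\frac\lambda4d_k^2 .$$
We have $E_0\le3/2$, and there are at most $4K$ iterations. Hence the final potential plus $\frac\lambda4\sum_kd_k^2$ is at most $2$. The final weight is at least $4$, which proves the first claim. Under the additional assumption the potential is nonnegative, which proves the second. ■

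We record a consequence. Suppose that $x^*$ minimizes $\Phi$ on $Q$, and that each iteration calls Lemma 4.2 once, at $z_k$, with $\sigma^{m-1}=\lambda$ and an exponent $\gamma\le1$. Suppose also that $x_{k+1}$ lies within $\sigma$ of the corresponding $y^*$. Since $\sum_kd_k=\mathcal O(R/\sqrt K)$, Jensen's inequality bounds the total cost of these calls by
$$\mathcal O\Big(\sum_k(2+d_k/\sigma)^\gamma\Big)=\mathcal O\big(K+K^{1-3\gamma/2}(R/\sigma)^\gamma\big).\tag{9}$$

### 4.3 The optimal scheme

In the next proof, Lemma 4.2 alone is too coarse for (8). Solving the proximal problem further would cost an unbounded number of steps. Instead, two more resolutions produce a precise solution of a slightly different problem.

**Proposition 4.4** *The exponent $\gamma_*:=2(m-1)/(3m+1)$ is attainable.*

**Proof**
Write the target in (7) as $\sigma_0^{m-1}R^2$, where $\delta\le c\sigma_0^p$. Lemma 4.1 reaches the residual $\Delta_0:=(R/32)^{m-1}R^2$ with $\mathcal O(1)$ resolutions. We then run Algorithm 4.1 for $\Delta=\Delta_0,\Delta_0/2,\dots$, as long as $\Delta>\sigma_0^{m-1}R^2$, with
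$$K:=\Big(\frac{\Delta_0}\Delta\Big)^{2/(3m+1)},\qquad\sigma:=\frac R{32K^{3/2}},\qquad\theta:=\frac1{16\sqrt K},\qquad\mu:=\frac\lambda\theta .$$
These choices give $\lambda=\sigma^{m-1}$ and $\mu\theta\sigma=\sigma^m=\sqrt K\Delta/(32R)$. Moreover $\sigma^{m-1}\ge K^2\sigma_0^{m-1}$, so that $\sigma^p\ge K^2\sigma_0^p$. For small $c$, Lemma 4.2 therefore applies, and $\delta\le\theta^3\sigma^p$.

Let $\Psi:=\Phi+\frac\lambda2\|\cdot-z_k\|^2$, with minimizer $y^*$. We compute $x_{k+1}$ in three steps.

*Step 1.* Lemma 4.2, with $\gamma=1$, gives a $(\sigma^p/100)$-minimizer $y$ of $\Psi$.

*Step 2.* Let $w$ be the answer to a resolution for $\Psi$ with center $y$ and $H=m$. The Hessian of $\frac m{p!}\|\cdot-y\|^p$ is at least $\|\cdot-y\|^{m-1}I/(m-1)!$. By (1), the objective $h$ of this resolution is $\lambda$-strongly convex on $Q$; this argument is from [Nes21]. Its exact minimizer $\bar w$ thus satisfies
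$$\|w-\bar w\|\le\sqrt{2\delta/\lambda}\le\theta\sigma.$$
Normalize $h$ by $h(y)=\Psi(y)$. Then $\Psi(\bar w)\le h(\bar w)\le\Psi(y)$, so both $\bar w$ and $y$ lie within $\sigma/7$ of $y^*$. By (1),
$$\|\Psi'(\bar w)-h'(\bar w)\|\le\frac{m+1}{m!}\|\bar w-y\|^m\le\sigma^m.$$
The optimality of $\bar w$ now gives
$$\Psi(x)\ge\Psi(\bar w)-\sigma^m\|x-\bar w\|\qquad\text{for all }x\in Q.\tag{10}$$

*Step 3.* Let $x_{k+1}$ be the answer to a resolution for $\Psi+\frac\mu2\|\cdot-w\|^2$ with center $w$ and $H=1$. Let $\bar y$ minimize this function on $Q$, and put $t:=\|\bar y-w\|$. Comparing $\bar y$ with $\bar w$ and using (10), we get
$$t^2\le\theta^2\sigma^2+2\theta\sigma(t+\theta\sigma),$$
that is, $t\le3\theta\sigma$. By (6) and $p\ge3$, the point $x_{k+1}$ is a $\zeta$-minimizer with $\zeta:=10\theta^3\sigma^p$. Hence $\|x_{k+1}-\bar y\|\le\sqrt{2\zeta/\mu}\le\theta\sigma$. It follows that
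$$(\lambda+\mu)\zeta\le20\theta^2\sigma^{2m}=\frac{20}{2^{18}}\frac{\Delta^2}{R^2},\qquad\mu\|x_{k+1}-w\|\le4\sigma^m=\frac{\sqrt K\,\Delta}{8R},$$
which proves (8).

Lemma 4.3 now gives (7). Finally, $\|x_{k+1}-y^*\|\le5\theta\sigma+\sigma/7\le\sigma$. If the ball contains a minimizer of $\Phi$ on $Q$, then (9) with $\gamma=1$ bounds the cost of a phase by $\mathcal O(K)$. The values of $K$ grow geometrically and do not exceed $(R/\sigma_0)^{\gamma_*}$. ■

Used directly, this procedure asks for $\delta$ of order $\epsilon^{(m+1)/(m-1)}$. We relax the requirement by placing it inside a second copy of Algorithm 4.1.

**Algorithm 4.2**
**Assumptions:** *$M=1$ and $0<\epsilon\le R^p$.*
Set $\sigma:=(\epsilon/(10R))^{1/m}$, $\lambda:=\sigma^{m-1}$ and $\Delta:=\lambda R^2$.
Compute a point with error at most $\Delta$ by Proposition 4.4.
**While** $\Delta>\epsilon$,

- Run Algorithm 4.1 for $f$ from the current point, with $K:=\sqrt{\lambda R^2/\Delta}$. Take $\mu:=0$, and obtain $x_{k+1}$ from Lemma 4.2 with the exponent $\gamma_*$.
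- Set $\Delta:=\Delta/2$.

**End** ■

**Theorem 4.1** *Let $0<\epsilon\le MR^{m+1}$ and $\delta\le c\,M^{-1/m}(\epsilon/R)^{(m+1)/m}$. Applied to $f/M$ and $\epsilon/M$, Algorithm 4.2 finds a point with error at most $\epsilon$, using no evaluations and*
$$\mathcal O\Big(\big(MR^{m+1}/\epsilon\big)^{2/(3m+1)}\Big)\quad\text{resolutions}.$$

**Proof**
We have $\sigma\le R$, and the assumption on $\delta$ reads $\delta\le c\sigma^p$. With $\zeta=\sigma^p/100$ we get $\lambda\zeta=10^{-4}\epsilon^2/R^2$. Thus (8) holds in every phase, and the final error is at most $\epsilon$.

Since $\lambda R^2\ge\epsilon/10$, the initialization costs $\mathcal O((R^p/\epsilon)^{2/(3m+1)})$. As $1-3\gamma_*/2=4/(3m+1)$, the cost (9) of a phase is $\mathcal O(K+(R^p/\Delta)^{2/(3m+1)})$. Summing over the phases gives
$$\mathcal O\Big(\sqrt{\lambda R^2/\epsilon}+(R^p/\epsilon)^{2/(3m+1)}\Big).\tag{11}$$
The first term is at most $(R^p/\epsilon)^{1/(2m)}$, and $1/(2m)\le2/(3m+1)$. ■

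**Theorem 4.2** *Let $Q=B(0,R)$ and $0<\delta\le MR^{m+1}$. For all $N\ge1$ and $G\ge0$, the least error that $(N,G)$-methods can guarantee in every dimension is, up to factors depending only on $m$,*
$$\frac{MR^{m+1}}{N^{(3m+1)/2}}+R\,(M\delta^m)^{1/(m+1)}.$$

**Proof**
The lower bound follows from Theorems 3.1 and 3.2. Let $\epsilon$ be a large constant multiple of the displayed quantity. If $\epsilon\le MR^p$, apply Theorem 4.1. Otherwise, by (6), one resolution centered at $0$ has error at most $MR^p/3+\delta\le2\epsilon$. ■

## 5 Unconstrained problems

### 5.1 Cubic and quartic regularization

Inequality (4) uses the boundedness of $z$ and $w$. When $Q=\mathbb R^n$, moving $w$ adds an arbitrary linear term to (2). We can then magnify an exact gradient until a resolution has to notice it, and shrink the resulting step. This is the principle of iterative refinement for linear systems.

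**Lemma 5.1** *Let $Q=\mathbb R^n$ and $m\in\{2,3\}$. Let $\Psi:=f+\frac\lambda2\|\cdot-z\|^2$, where $\lambda=\sigma^{m-1}$ and $\delta\le\sigma^p/600$. Given an $E$-minimizer $y$ of $\Psi$ with $0<E\le\sigma^p/100$, one evaluation and one resolution give an $(11E/12)$-minimizer.*

**Proof**
Put $g:=\Psi'(y)$, $\|u\|_y^2:=\langle\Psi''(y)u,u\rangle\ge\lambda\|u\|^2$, and $D(u):=\Psi(y+u)-\Psi(y)-\langle g,u\rangle$. We have
$$\tfrac13\|u\|_y^2\le D(u)\le\tfrac23\|u\|_y^2\qquad\text{for }\|u\|\le\sigma .\tag{12}$$
For $m=2$ this follows from (1), as $\|u\|^p\le\lambda\|u\|^2$. For $m=3$ we also use, as in [Nes21], that $f''(y\pm u)\succeq0$ and (1) imply
$$|f'''(y)[u,u,u]|\le\langle f''(y)u,u\rangle+\tfrac12\|u\|^4.$$

Let $\Gamma$ be the norm of $g$ dual to $\|\cdot\|_y$, and choose $e$ with $\|e\|_y=1$ and $\langle g,e\rangle=-\Gamma$. Applying (12) to $\sqrt E\,e$ gives $\Gamma\le\frac53\sqrt E$. Applying it to the step from $y$ to the minimizer, whose length is at most $\sigma/7$, gives
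$$\Psi(y)-\min\Psi\le\tfrac34\Gamma^2.$$

Put $S:=\sqrt{\sigma^p/(100E)}\ge1$, so that $S\Gamma\le\sigma^{p/2}/6$. The function $\Psi+(S-1)\langle g,\cdot\rangle$ is admissible. Let $y+u$ be the answer to a resolution for it, with center $y$ and $H=1$. Testing (6) at $y+\frac12S\Gamma e$ yields
$$\psi(u):=S\langle g,u\rangle+D(u)\le-\tfrac14S^2\Gamma^2+\delta .$$
On the sphere of radius $\sigma$, (12) gives $\psi\ge\sigma^p/6>\delta$. Since $\psi$ is convex and $\psi(0)=0$, we have $\|u\|<\sigma$. Using (12) twice more,
$$\Psi\Big(y+\frac u{2S}\Big)-\Psi(y)\le\frac{\langle g,u\rangle}{2S}+\frac{\|u\|_y^2}{6S^2}\le\frac{\psi(u)}{2S^2}\le-\frac{\Gamma^2}8+\frac E{12}.$$
The new residual is therefore at most $\frac56E+\frac1{12}E$. ■

**Theorem 5.1** *Let $Q=\mathbb R^n$, $m\in\{2,3\}$, $0<\epsilon\le MR^{m+1}$ and $\delta\le cMR^{m+1}$. A point with error at most $\epsilon$ can be found with*
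$$\mathcal O\left(\Big(\frac{MR^{m+1}}\epsilon\Big)^{2/(3m+1)}+\Big(\frac{Mr^{m-1}R^2}\epsilon\Big)^{1/2}\ln\Big(2+\frac{Mr^mR}\epsilon\Big)\right)$$
*resolutions and evaluations.*

**Proof**
Put $\sigma:=Cr$, with $C$ large enough for Lemma 4.2, Proposition 4.4 and Lemma 5.1. For small $c$ we have $\sigma\le R$. If $\sigma^m\le\epsilon/(10R)$, Algorithm 4.2 applies as it stands.

Otherwise, run Algorithm 4.2 with the new $\sigma$. After each call to Lemma 4.2 in its outer loop, repeat Lemma 5.1 until $\zeta\le10^{-4}\epsilon^2/(\lambda R^2)$. This restores (8), at an additional cost of $\mathcal O(\ln(2+\sigma^mR/\epsilon))$ per iteration. There are $\mathcal O(\sqrt{\lambda R^2/\epsilon})$ iterations, and the remaining cost is (11). ■

By Theorem 3.2, only the logarithm can be superfluous. Put $N_\epsilon:=(MR^{m+1}/\epsilon)^{2/(3m+1)}$. To use only $\mathcal O(N_\epsilon)$ resolutions, it is necessary for every $m$ that $\delta=\mathcal O(\epsilon/N_\epsilon)$. For $m=2,3$ it is sufficient that $\delta\le c\epsilon/(N_\epsilon\ln^6(2+N_\epsilon))$. Thus the critical accuracy for optimal cubic regularization is $\epsilon^{3/2}$ on a ball, and $\epsilon^{9/7}$, up to logarithms, on $\mathbb R^n$.

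### 5.2 Beyond quartic regularization

For larger $m$, the polynomial $T_z$ can have large terms of high degree, which absorb the magnification. Some restriction on $m$ in Theorem 5.1 is therefore unavoidable.

**Theorem 5.2** *Let $Q=\mathbb R^n$, let $q$ be even with $4\le q\le m$, and let $L:=N+G\ge16$. For sufficiently large $n$, every $(N,G)$-method has a worst-case error of at least*
$$c\,\delta\,(L\ln\ln L)^{-(q+2)/(q-2)}.$$
*In particular, the conclusion of Theorem 5.1 is false for $m\ge8$.*

**Proof**
Let $J\ge16$, to be chosen below. Put $t_j:=\sqrt J\,x_j$ and $t_0:=J^{-2/(q-2)}$, and define
$$f(x):=\frac\delta4\sum_{j=0}^{J-1}(t_j-t_{j+1})^2+\frac\delta{2q}\sum_{j=1}^Jt_j^q .$$
This is a convex polynomial of degree at most $m$, so $T_z=f$. Projecting every $t_j$ on $[0,t_0]$ does not increase $f$. Hence the unit ball contains a minimizer.

We have $f^*\le\delta Jt_0^q/(2q)$, while $f(x)\ge\delta t_0^2/(4J)$ when $x_J=0$. The error of such a point is at least $\frac\delta8J^{-(q+2)/(q-2)}$.

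Condition (a) of Lemma 2.1 is clear. For (b), let $z,w\in V_k$, let $y$ be the unique minimizer of $h$, and write $t_j=\sqrt J\,y_j$. Suppose that $t_{k+1}\ge0$; the other case is symmetric. For $j>k$, projecting all later coordinates on the segment between $0$ and $t_j$ increases no term of $h$. Therefore $t_{k+1}\ge t_{k+2}\ge\dots\ge t_J\ge0$. With $\omega$ as in Theorem 3.1, stationarity gives
$$t_j^{q-1}+\frac{2\omega}{\delta J}\,t_j\le t_{j-1}\qquad(k+2\le j\le J).\tag{13}$$

If $t_{k+1}\ge\sqrt J$, then $\omega\ge t_{k+1}/(m!\sqrt J)$, and (13) with $\delta\le1$ gives $t_{k+2}\le m!\,J^{3/2}$. By monotonicity, this bound also holds when $t_{k+1}<\sqrt J$.

From there on, (13) gives $t_j\le t_{j-1}^{1/(q-1)}$. Hence there is $s=\mathcal O(\ln\ln J)$, independent of the query, such that $t_{k+s}\le2$ whenever $k+s<J$. Projecting $y$ on $V_{k+s}$ increases $h$ by at most $\frac\delta4t_{k+s}^2\le\delta$. This proves (b), and $J:=\lceil CL\ln\ln L\rceil$ satisfies $G+Ns<J$.

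For $q=8$ the exponent is $5/3$. For fixed $\delta$, Theorem 5.1 would give an error of order $L^{-2}\ln^2L$, which is smaller for large $L$. ■

## 6 Conclusions and outlook

On a ball, the accuracy required by $m$-th regularization is now determined up to constants, and it is the same for slow methods as for the fastest ones. Without constraints, it is determined up to logarithms for $m=2,3$.

Our lower bounds concern deterministic methods with $H\ge M$, and Theorem 3.1 uses functions with large Hessians. We have not determined what randomization, weaker regularization, or a bound on the Hessian would change. The logarithm in Theorem 5.1 and the unconstrained complexity for $m\ge4$ also remain open.

## 7 Appendix: two auxiliary arguments

**Proof of Lemma 2.1**
We maintain an orthogonal map $U$ and an index $j$ such that $U$ sends all vectors exchanged so far, queries and answers alike, into $V_j$. Initially $U=I$ and $j=0$.

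Let $W$ be the span of these vectors. The vectors $U^{-1}e_{j+1},\dots,U^{-1}e_J$ are orthogonal to $W$. When a new query arrives, the bound on $n$ provides an orthogonal map $P$ that fixes $W$ pointwise and makes these vectors orthogonal to the new query vectors as well. Replace $U$ by $UP^{-1}$. All earlier answers remain valid, because $Q$ is invariant and $P$ fixes the earlier queries and answers.

The new query is now sent into $V_j$. We answer it by (a) or (b), and increase $j$ by $1$ or by $s$. We treat the output as a last query, at which time $j\le G+Ns<J$. ■

The next lemma shows that an inexact proximal step yields an approximate subgradient. Its error is the sum of the two kinds of errors considered in [Bae09, Section 5.2].

**Lemma 7.1** *Let $\Phi$ be continuous and convex on $Q$, and let $\chi$ be quadratic with Hessian $\nu I$, $\nu>0$. If $y$ is a $\zeta$-minimizer of $\Phi+\chi$ on $Q$ and $g:=-\chi'(y)$, then*
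$$\Phi(x)\ge\Phi(y)+\langle g,x-y\rangle-\sqrt{2\nu\zeta}\,\|x-y\|-\zeta\qquad\text{for all }x\in Q.$$

**Proof**
Let $\bar y$ be the exact minimizer. Strong convexity gives $\|y-\bar y\|\le\sqrt{2\zeta/\nu}$ and
$$\Phi(x)+\chi(x)\ge\Phi(y)+\chi(y)-\zeta+\frac\nu2\|x-\bar y\|^2 .$$
Substitute $\chi(x)-\chi(y)=-\langle g,x-y\rangle+\frac\nu2\|x-y\|^2$, and use $\|x-\bar y\|^2-\|x-y\|^2\ge-2\|x-y\|\,\|y-\bar y\|$. ■
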